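\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Quadratically Certified Recurrent Architectures\\ Cannot Even Coarsely
Approximate\\ All Lipschitz Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
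Recurrent Neural Network (NN) controllers are often given a built-in bound on
their incremental gain by means of a quadratic storage function. We ask whether
such an architecture can stand in, at least roughly, for every controller that
obeys the same bound. It cannot, and the loss is essentially the largest
possible. For every $T$ we construct a Two-Level Lattice (TLL) controller with
memory $T$, gain at most one and polynomially many inputs, whose outputs are
$\pm1$ on a random test signal with entries in $[-1,1]$. Every system with a
quadratic certificate for the gain $\gamma$ has root-mean-square error at least
$1-O(\gamma\log^{5/2}T/\sqrt T)$ on this signal, whatever its size, depth or
activation functions. Thus, until $\gamma$ is nearly $\sqrt T$, it does
asymptotically no better than the zero controller. At $\gamma=\sqrt T$, certified
networks approximate every controller of gain one and memory $T$. We also locate
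this threshold when the output may be delayed, and we prove a polynomial loss for
a single input. The proof uses locally testable codes.
\end{abstract}

\section{Introduction}

An assured NN architecture for control should offer two guarantees. Some choice
of its weights should do the job of any admissible controller, and every choice
of its weights should be admissible. Ferlez, Sun and Shoukry \cite{FSS} gave a
guarantee of the first kind. From a bound on the Lipschitz constant of an unknown
state feedback, they size a TLL architecture that approximates it well enough to
inherit a robust specification; see also \cite{FS}. Guarantees of the second kind
come from norm-bounded networks \cite{ALG} and, for controllers with memory, from
robust recurrent networks \cite{RWM1} and Recurrent Equilibrium Networks (RENs)
\cite{RWM2}. These recurrent models enforce a Lipschitz bound on signals, or
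incremental gain, through a Linear Matrix Inequality (LMI). They are a basic
component of stable-by-design learning control, where the stated aim is to lose
as little expressive power as possible \cite{BWMM}.

For static maps the two guarantees are compatible. Anil, Lucas and Grosse
\cite{ALG} asked whether networks with spectrally bounded weights approximate all
$1$-Lipschitz functions. Goujon \cite{G} and Murari, Furuya and Sch\"onlieb
\cite{MFS} recently proved that they do, also for vector outputs. For linear
systems the bounded real lemma shows that quadratic certificates lose nothing.
RENs, finally, approximate all fading-memory systems when no gain is prescribed
\cite{RWM2}. To our knowledge, the literature does not settle the remaining case:
nonlinear controllers with memory and a prescribed gain.

A failure of universality in this case need not matter for control. A robust
specification tolerates a fixed error, as in \cite{FSS}, and a designer may
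accept a certified gain somewhat above the true one. An obstruction that appears
only at very fine accuracy could therefore be ignored.

We prove that there is an obstruction at the coarsest accuracy. On inputs of unit
amplitude, a controller of gain one and memory $T$ can produce outputs of unit
amplitude of which a certified system of gain $\gamma$ reproduces only a fraction
$\gamma/\sqrt T$, up to logarithms. This is the fraction obtained by storing $T$
attenuated copies of the input and spending one at each step. In the worst case,
that naive design is therefore optimal at every accuracy, up to logarithms.

The controller performs a simple task: it receives a word of an error-correcting
code, and then returns one requested bit of the word at each step. Two codewords
that differ in a requested bit are either far apart or differ along an algebraic
curve through that bit. Distinct curves hardly meet, so a lattice network can
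amplify all the requested bits together. On the other hand, a random curve
through a given point is statistically almost the same as an unconstrained random
curve. A quadratic storage function cannot distinguish them, so the storage spent
on one bit is lost for all the others.

Several ingredients have antecedents. Comparing two quadratic energies is a
standard way to obstruct embeddings into Hilbert space \cite{LLR}. That a local
test controls the spectrum of a Cayley graph on the dual code is the idea behind
the short code of Barak et al.\ \cite{BGHMRS}, and we use a version of the
low-degree test of \cite{RS}. Our description of light codewords belongs to the
Cayley--Bacharach circle of results \cite{EP,Cou}. Our lattice formula is
McShane's extension \cite{McS}. We prove the versions that we need.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean, Hilbert and spectral norms. A signal is a
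sequence $w=(w_t)_{t\ge0}$ of vectors, extended by zero to $t<0$. The symbol
$\Delta$ denotes the difference of a quantity between two inputs. For $g\ge0$, put
$\clip(v,g)=\max\{-g,\min\{v,g\}\}$. Constants in $O(\cdot)$ are absolute.

\subsection{Dynamical Model}

\begin{definition}[Memory and Gain]
A \textbf{controller with memory $T$} is a map $u=\Psi w$ of the form
$u_t=\psi(w_t,\dots,w_{t-T+1})$. It has \textbf{gain} at most $\gamma$ if, for all
pairs of inputs and all $\tau$,
\[
\sum_{t=0}^{\tau}\|\Delta u_t\|^2\le\gamma^2\sum_{t=0}^{\tau}\|\Delta w_t\|^2 .
\]
\end{definition}

\begin{definition}[Certified System]\label{def:cert}
Consider a system $(\xi_{t+1},\tilde u_t)=\Phi_t(\xi_t,w_t)$ with states in a
Hilbert space and a fixed initial state. It is \textbf{$\gamma$-certified} if any
two of its trajectories satisfy, for all $t$,
\begin{equation}\label{eq:cert}
\|\Delta\xi_{t+1}\|^2+\|\Delta\tilde u_t\|^2
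\le\|\Delta\xi_t\|^2+\gamma^2\|\Delta w_t\|^2 .
\end{equation}
\end{definition}

Summing \eqref{eq:cert} shows that the gain is at most $\gamma$. A storage
function $\Delta x^\top P\Delta x$ with $P\succeq0$ takes this form when
$\xi=P^{1/2}x$. In particular, a REN that satisfies the LMI of
\cite[Theorem~1]{RWM2} for the gain $\gamma$ is $\gamma$-certified. The maps
$\Phi_t$ are otherwise arbitrary. Thus the definition also covers time-varying
models, and storage functions that become quadratic after a nonlinear lifting of
any dimension.

\subsection{ReLU Neural Network Architectures}

Every real-valued Continuous Piecewise Affine (CPWA) function on $\R^n$ is a
minimum of maxima of finitely many affine functions \cite{O}. A TLL network is a
Rectified Linear Unit (ReLU) network that evaluates such a two-level formula
\cite{FSS}. Accordingly, we call $\Psi$ a \textbf{TLL controller} if $\psi$ is
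CPWA. The next result is used only for our upper bound.

\begin{theorem}[Static Universality \cite{G}; see also \cite{MFS}]\label{thm:static}
Every $1$-Lipschitz map between Euclidean spaces can be approximated uniformly on
any compact set by feedforward ReLU networks whose weight matrices all have
spectral norm at most one.
\end{theorem}

\subsection{Algebraic Facts}

\begin{enumerate}
\item[(F1)] Over any field, a family of bivariate polynomials of degree at most
$e$ without a common factor has at most $e^2$ common zeros (B\'ezout).
\item[(F2)] An irreducible polynomial of degree $e$ in $\F[x,y]$ has at most
$q+1+e^2\sqrt q$ zeros in $\F^2$. If it is absolutely irreducible, this follows
from the Weil bound for singular curves \cite{AP}. Otherwise apply (F1) to its
conjugate factors.
\item[(F3)] A finite family of vectors splits into $J$ linearly independent
subfamilies if $|Y'|\le J\rk Y'$ for every subfamily $Y'$ \cite{Ed}.
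\end{enumerate}

\section{Problem Formulation}

We give the architecture three concessions: a larger gain, an approximation
error, and a delay of $D$ steps. The case $D=0$ is the one that arises in
feedback.

\begin{problem}\label{prob}
Given $T\ge1$, $D\ge0$ and an accuracy, find the least $\gamma$ with the following
property. For every controller $\Psi$ with memory $T$ and gain at most one, some
$\gamma$-certified system has $\tilde u_{t+D}$ within that accuracy of
$(\Psi w)_t$, for all $t\ge0$ and all inputs with entries in $[-1,1]$.
\end{problem}

No bound is placed on the size of the certified system. A lower bound for
Problem~\ref{prob} therefore applies to every architecture with a certificate of
the form \eqref{eq:cert}, and to every method of training it.

\section{The Limits of Certified Architectures}

Our main theorem shows that the answer hardly depends on the accuracy, even if
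errors are measured only on average.

\begin{theorem}[No Coarse Approximation]\label{thm:main}
There is an absolute constant $A$ with the following property. Let
$R=\lceil T/(D+1)\rceil\ge2$ and $t_k=(k-1)(D+1)$. There are
\begin{itemize}
\item a TLL controller $\Psi$ with memory $T$, gain at most one, at most $R^A$
inputs and one output, and
\item a random signal $w$, with finitely many realizations and all entries in
$[-1,1]$,
\end{itemize}
such that $u=\Psi w$ equals $\pm1$ at the times $t_1,\dots,t_R$ and vanishes at
all other times, and every $\gamma$-certified system satisfies
\begin{equation}\label{eq:main}
\Big(\frac1R\sum_{k=1}^R\E\,|\tilde u_{t_k+D}-u_{t_k}|^2\Big)^{1/2}
\ge1-\frac{A\gamma\log^{5/2}R}{\sqrt R}.
\end{equation}
\end{theorem}

The zero system has error exactly one in \eqref{eq:main}. A polynomial loss
remains with a single input.

\begin{theorem}[Single Input]\label{thm:siso}
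For all large $T$ there are a single-input, single-output TLL controller with
memory $T$ and gain at most one, and a random signal with $|w_t|\le T^2$, such
that the following holds. The output is $\pm1$ on a fixed nonempty finite set of
times and zero elsewhere. On that set, with $D=0$, every $\gamma$-certified system
has root-mean-square error at least $1-O(\gamma T^{-1/8}\log^4T)$.
\end{theorem}

Theorem~\ref{thm:main} is sharp up to its logarithmic factor.

\begin{proposition}[Matching Architecture]\label{prop:upper}
Put $\gamma_*=\sqrt{(T+D)/(D+1)}$, so that $R\le\gamma_*^2<R+1$. Let $\Psi$ have
memory $T$ and gain at most one, and let $\epsilon>0$. There is a
$\gamma_*$-certified, time-invariant system, made of linear registers and one
norm-bounded ReLU network, such that
$\|\tilde u_{t+D}-(\Psi w)_t\|\le\epsilon$ for all $t\ge0$ and all inputs with
entries in $[-1,1]$.
\end{proposition}

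For $\gamma\le\gamma_*$, multiplying the output of this system by $\gamma/\gamma_*$
gives a $\gamma$-certified system whose error in \eqref{eq:main} is at most
$1-\gamma/\gamma_*+\epsilon$. Hence, for \emph{every} fixed accuracy in $(0,1)$,
the answer to Problem~\ref{prob} is $\sqrt R$ up to a factor
$O(\log^{5/2}R)$, where the constant now depends on the accuracy.

\begin{remark}[Consequence for Robust Control]
Take $\Psi$ and $w$ from Theorem~\ref{thm:main} with $D=0$. Suppose a controller
must cancel the disturbance $\Psi w$ from the measurement $w+\mathsf Pu$, where
$\mathsf P$ is unmodeled, strictly causal, and has gain at most $\delta<1$. The
small-gain theorem admits any controller of gain below $1/\delta$. So it admits
$\Psi$, which cancels the disturbance exactly when $\mathsf P=0$. A controller
admitted on the strength of a quadratic certificate has $\gamma<1/\delta$. When
$\mathsf P=0$, it leaves a fraction $1-o(1)$ of the disturbance uncanceled as
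$T\to\infty$, even if $\delta$ is as small as $T^{-0.49}$.
\end{remark}

\begin{remark}[Limitations]
Our TLL controllers have exponential size, and we do not know whether polynomial
size is possible. We also do not claim that the exponent $1/8$ in
Theorem~\ref{thm:siso} is optimal.
\end{remark}

\noindent\textbf{Proof Sketch:}
The test signal presents a codeword indexed by the plane $\F^2$, followed by $R$
random addresses. The proof has two steps, in which we ignore logarithmic factors
for now.
\begin{itemize}
\item \emph{Step 1: A certified system pays for every bit.} The squared
amplitudes with which it returns the $R$ bits add up to at most $\gamma^2q$. See
Lemma~\ref{lem:budget} in Section~\ref{sec:one}.
\item \emph{Step 2: A lattice controller pays only once.} It returns each of the
$R$ bits with squared amplitude $q$, and its gain is at most one. See
Lemmas~\ref{lem:witness} and~\ref{lem:gain} in Section~\ref{sec:two}.
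\end{itemize}
The Appendix proves the propositions and combines the steps.

\section{Proof of Theorem~\ref{thm:main}, Step 1:\\ A Certified System Pays for
Every Bit}\label{sec:one}

We first define the code and two kinds of random light codewords. We then show
that forcing such a word through a given point barely lowers any quadratic
energy. Finally, we apply this fact once for each address.

Fix $R\ge2$. Let $q=2^s$ be the least power of two with $q\ge q_0$ and
$\sqrt q\ge4000Rs$. Here $q_0$ is an absolute constant, so large that the finitely
many fixed polynomials in $s$ that occur below are at most $\sqrt q$. Put
$d=\lfloor q/(8s)\rfloor$. Then
\begin{equation}\label{eq:par}
q=O(R^2\log^2R),\qquad d\ge\frac q{9s}\ge400R\sqrt q .
\end{equation}
Let $\Pi=\F^2$, and let $\mathcal P_e$ be the space of bivariate polynomials over
$\F$ of total degree at most $e$. The code is
\[
\C=\Big\{c\in\F^{\Pi}:\ \sum_{z\in\Pi}c(z)P(z)=0\ \ \forall P\in\mathcal P_d\Big\}.
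\]
The weight of $c$ is $|c|=|\supp c|$. With $\Tr$ the trace to $\mathbb F_2$, the
characters of the additive group $\C$ are
\[
\chi_\alpha(c)=(-1)^{\Tr\sum_z\alpha(z)c(z)},\qquad
\alpha\in\F^\Pi/\mathcal P_d .
\]
The \emph{bit at $z$} is $\chi_{\one_z}(c)$, where $\one_z$ is the indicator of $z$.

Choose a basis $\iota_1=1,\iota_2,\dots,\iota_s$ of $\F$ over $\mathbb F_2$. Put
$N=sq^2$, and encode $c$ as the vector $X(c)\in\{\pm1\}^N$ with entries
$X(c)_{z,j}=(-1)^{\Tr(\iota_jc(z))}$. If $c(z)\ne c'(z)$, then the encodings
differ in at least one of the $s$ coordinates at $z$. Also,
\begin{equation}\label{eq:enc}
\|X(c)-X(c')\|^2\le4s\,|c-c'| .
\end{equation}

Let $h:\F\to\Pi$ have polynomial components of degree at most $L$. Choose
$\varphi:\F\to\F$ uniformly among the functions orthogonal to all univariate
polynomials of degree at most $Ld$, and put
$\eta=\sum_{\zeta\in\F}\varphi(\zeta)\one_{h(\zeta)}$. Then $\eta\in\C$ and
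$|\eta|\le q$. Moreover, $\E_\varphi\chi_\alpha(\eta)$ is one if the function
$\alpha\circ h$ has degree at most $Ld$, and zero otherwise.

\begin{definition}[Line and Curve Words]
For a \textbf{line word}, take $L=1$ and let $h$ parametrize a uniformly random
line. For a \textbf{curve word through $z$}, take $L=s$ and let $h$ be uniform
subject to $h(0)=z$. We denote $1-\E\chi_\alpha(\eta)$ by $\mu(\alpha)$ in the
first case and by $\lambda_z(\alpha)$ in the second. The average of $\lambda_z$
over $z\in\Pi$ is $\bar\lambda$.
\end{definition}

Thus $\mu(\alpha)$ is the fraction of lines on which $\alpha$ has degree greater
than $d$, and $\lambda_z(\alpha)$ is the probability that $\alpha\circ h$ has
degree greater than $sd$.

\begin{proposition}[Line Test]\label{prop:test}
If $\mu(\alpha)\le1/10$, then $\alpha$ is congruent modulo $\mathcal P_d$ to a
function of weight $\omega q$, where $\omega<1/2$ and $\omega\le\frac43\mu(\alpha)$.
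\end{proposition}

\begin{lemma}\label{lem:dom}
For all $\alpha$ and $z$,
\begin{equation}\label{eq:dom}
(1-\mu(\alpha))^{7s}\big(\bar\lambda(\alpha)-\lambda_z(\alpha)\big)
\le\frac{10}q\,\mu(\alpha).
\end{equation}
Moreover, $\lambda_z(\one_z)\ge1/2$.
\end{lemma}

\begin{proof}
If $\mu(\alpha)>1/10$, then the left side is at most $0.9^{7s}\le1/q$, which
suffices. Otherwise, replace $\alpha$ by the representative from
Proposition~\ref{prop:test}. Let $Z$ count the $\zeta\ne0$ with
$h(\zeta)\in\supp\alpha$, and let $\Prob_z$ refer to curves through $z$.

Under $\Prob_z$, the values of $h$ at any $s$ distinct nonzero arguments are
independent and uniform. Hence the inclusion--exclusion sums of orders $s-1$ and
$s$ for $\Prob_z(Z\ge1)$ do not depend on $z$. They bracket this probability, and
they differ by
\[
\binom{q-1}{s}\Big(\frac\omega q\Big)^s\le\omega^s\le\frac{2\omega}q .
\]
So $\Prob_z(Z\ge1)$ varies with $z$ by at most $2\omega/q$.

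If $Z=0$ and $h(0)\notin\supp\alpha$, then $\alpha\circ h=0$. Therefore
\[
\bar\lambda(\alpha)\le\max_{z'}\Prob_{z'}(Z\ge1)+\omega/q .
\]
If $1\le Z<q/2$, then $\alpha\circ h$ is nonzero and has at least $q/2>sd$ zeros,
so its degree exceeds $sd$. Since $\E Z\le\omega$, Markov's inequality gives
\[
\lambda_z(\alpha)\ge\Prob_z(Z\ge1)-2\omega/q .
\]
Together these yield $\bar\lambda-\lambda_z\le5\omega/q\le7\mu/q$.

For $\alpha=\one_z$, the function $\alpha\circ h$ is nonzero at $0$. The same
count of zeros gives $\lambda_z(\one_z)\ge\Prob_z(Z<q/2)\ge1/2$.
\end{proof}

For a function $g$ on $\C$, write
$\widehat g(\alpha)=\E_c[g(c)\chi_\alpha(c)]$ with $c$ uniform. If $o$ is an
output, then $\widehat o(\one_z)$ is the amplitude with which it returns the bit
at $z$.

\begin{lemma}[Storage Budget]\label{lem:budget}
Let $g_0=\Gamma X$ with $\Gamma\ge0$. For each $k\le R$ and each
$(z_1,\dots,z_k)\in\Pi^k$, let $g_k$ be a Hilbert-valued function and $o_k$ a real
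function on $\C$. Suppose that, along every sequence of addresses and for all
pairs of codewords,
\begin{equation}\label{eq:step}
\|\Delta g_k\|^2+|\Delta o_k|^2\le\|\Delta g_{k-1}\|^2 .
\end{equation}
If $z_1,\dots,z_R$ are independent and uniform, then
\[
\sum_{k=1}^R\E\big[\widehat{o_k}(\one_{z_k})^2\big]\le72\,s^2q\,\Gamma^2 .
\]
\end{lemma}

\begin{proof}
For a random word $\eta$ independent of $c$, define the energy of $g$ to be
\[
\tfrac12\E\|g(c+\eta)-g(c)\|^2
=\sum_\alpha\|\widehat g(\alpha)\|^2\big(1-\E\chi_\alpha(\eta)\big).
\]
Let $\En_{\rm line}$ be the energy for a line word. Let $\En_z$ be the energy for
the sum of $7s$ line words and one curve word through $z$, all independent. Its
Fourier multiplier is
\[
1-(1-\mu)^{7s}(1-\lambda_z).
\]
Let $\bar\En$ be the average of $\En_z$ over $z$. Lemma~\ref{lem:dom} gives, for
every $g$, $o$ and $z$,
\begin{align}
\bar\En(g)&\le\En_z(g)+\tfrac{10}q\,\En_{\rm line}(g),\label{eq:poin}\\
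\En_z(o)&\ge\tfrac12\,\widehat o(\one_z)^2.\label{eq:read}
\end{align}
In particular, \eqref{eq:poin} holds when $g$ is chosen after $z$ is known.

By \eqref{eq:step}, $\|\Delta g_k\|\le\Gamma\|\Delta X\|$. So \eqref{eq:enc} gives
$\En_{\rm line}(g_k)\le2sq\Gamma^2$. Applying \eqref{eq:poin} and then
\eqref{eq:step},
\begin{align*}
\bar\En(g_k)&\le\En_{z_k}(g_k)+20s\Gamma^2\\
&\le\En_{z_k}(g_{k-1})-\En_{z_k}(o_k)+20s\Gamma^2 .
\end{align*}
The function $g_{k-1}$ does not depend on $z_k$, so
$\E\,\En_{z_k}(g_{k-1})=\E\,\bar\En(g_{k-1})$. Take expectations and sum over $k$.
Since $\bar\En(g_0)\le2s(7s+1)q\Gamma^2$ by \eqref{eq:enc}, and $R\le q$,
\[
\sum_{k=1}^R\E\,\En_{z_k}(o_k)\le\bar\En(g_0)+20sR\Gamma^2\le36s^2q\Gamma^2 .
\]
Now apply \eqref{eq:read}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}, Step 2:\\ A Lattice Controller Pays Only
Once}\label{sec:two}

We attach to each point $z$ a set of linear functionals that detect any change of
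the bit at $z$. Functionals attached to different addresses will be nearly
orthogonal. They serve as the local linear functions of a TLL network.

Put
\[
e_0=720s,\qquad r=\lceil d/20\rceil,\qquad b=2(e_0+1)^2+2 .
\]
A \emph{small curve} is the zero set in $\Pi$ of an irreducible polynomial of
degree at most $e_0$. By (F2), a small curve has at most $2q$ points. By (F1), two
different small curves share at most $e_0^2$ points.

\begin{proposition}[Light Codewords]\label{prop:curve}
If $c\in\C$, $|c|\le Rd$ and $c(z)\ne0$, then some small curve through $z$
contains at least $r$ points of $\supp c$.
\end{proposition}

\begin{definition}[Admissible Addresses]
A sequence in $\Pi$ of length at most $R$ is \textbf{admissible} if no small curve
contains more than $b$ of its entries, counted with multiplicity.
\end{definition}

There are at most $q^{(e_0+1)^2}$ small curves, and $2R\le\sqrt q$. Hence $R$
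independent uniform points fail to be admissible with probability at most
\begin{equation}\label{eq:adm}
q^{(e_0+1)^2}(2R/q)^b\le1/q\le1/2 .
\end{equation}

Let $\mathcal V_z\subset\R^N$ be the finite symmetric set of all vectors of the
following two types.
\begin{enumerate}
\item There are exactly $r$ nonzero entries, each $\pm1/\sqrt r$. They lie at $r$
distinct points of one small curve through $z$.
\item There are exactly $Rr$ nonzero entries, each $\pm1/(R\sqrt r)$.
\end{enumerate}

\begin{lemma}\label{lem:witness}
(a) If $c,c'\in\C$ have different bits at $z$, then
$\langle v,X(c)-X(c')\rangle=2\sqrt r$ for some $v\in\mathcal V_z$.

(b) If $(z_1,\dots,z_k)$ is admissible and $v_j\in\mathcal V_{z_j}$, then
$\|\sum_jv_jv_j^\top\|\le b+2$.
\end{lemma}

\begin{proof}
(a) If $|c-c'|\le Rd$, Proposition~\ref{prop:curve} supplies $r$ points of a small
curve through $z$ at which the words differ. At each of them choose a coordinate
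where the encodings differ, and match the sign of the difference. This gives a
vector of type~1. If $|c-c'|>Rd\ge Rr$, the same choice at any $Rr$ points of
difference gives a vector of type~2.

(b) A vector of type~2 has squared norm $1/R$, so these vectors contribute at most
one. Those of type~1 are unit vectors; fix a small curve for each. By
admissibility, at most $b$ of them use the same curve. Two that use different
curves have inner product at most $e_0^2/r$ in absolute value. So the absolute row
sums of their Gram matrix are at most $b+Re_0^2/r\le b+1$. The last inequality
uses $R\le\sqrt q$ and $r\ge q/(180s)$.
\end{proof}

Put $\theta=2\sqrt{(b+2)/r}$. Then $\theta\le1$ and
\begin{equation}\label{eq:theta}
\theta^2=O(s^3/q).
\end{equation}
Let $\C_z^-$ be the set of codewords whose bit at $z$ is $-1$. It is nonempty
because $\lambda_z(\one_z)>0$. Define the TLL function
\[
f_z(x)=-1+\min_{c\in\C_z^-}\ \max_{v\in\mathcal V_z}\
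\frac{\langle v,\,x-\theta X(c)\rangle}{2\sqrt{b+2}} .
\]
Each maximum is nonnegative, so $f_z(\theta X(c))=-1$ for $c\in\C_z^-$. For all
other codewords, Lemma~\ref{lem:witness}(a) gives $f_z(\theta X(c))\ge1$. Hence
\begin{equation}\label{eq:bit}
\clip\big(f_z(\theta X(c)),1\big)=\chi_{\one_z}(c)\qquad\forall c\in\C .
\end{equation}

It remains to assemble these functions into a time-invariant controller whose gain
is bounded on \emph{all} signals. The controller reads data $x_t\in\R^N$ and an
address $a_t\in\R$ through one of two wirings:
\begin{itemize}
\item \emph{parallel:} $w_t=(x_t,a_t)$;
\item \emph{serial:} $w_t\in\R$, $a_t=w_t$ and $x_t=(w_{t-N},\dots,w_{t-1})$.
\end{itemize}
Give the pairs $(k,z)$, for $1\le k\le R$ and $z\in\Pi$, distinct labels
$\beta_{k,z}\in6\sqrt R\cdot\{1,\dots,Rq^2\}$. Writing $(\cdot)_+$ for the positive
part, define the gates
\begin{align*}
\rho_{k,z}(a)&=\Big(1-\frac{|a-\beta_{k,z}|}{2\sqrt R}\Big)_+,\\
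\rho_0(x)&=\Big(1-\frac{(\|x\|_\infty-1)_+}{2\sqrt R}\Big)_+ .
\end{align*}
The $\rho_{k,z}$ have disjoint supports and vanish unless $a>4\sqrt R$. The gate
$\rho_0$ vanishes unless $\|x\|_\infty<3\sqrt R$.

Let $M=D+1$. For a start time $\tau$ and an admissible sequence
$\mathbf z=(z_1,\dots,z_k)$, put
\[
G_{\tau,\mathbf z}=\min\Big\{\rho_0(x_\tau),\
\min_{j\le k}\rho_{j,z_j}(a_{\tau+(j-1)M})\Big\}.
\]
The controller is
\begin{equation}\label{eq:ctrl}
u_t=\sum_{k=1}^R\ \sum_{\mathbf z}\clip\big(f_{z_k}(x_\tau),G_{\tau,\mathbf z}\big),
\end{equation}
where $\mathbf z$ ranges over the admissible sequences of length $k$, and
$\tau=t-(k-1)M$.

\begin{lemma}\label{lem:gain}
In either wiring, \eqref{eq:ctrl} is a TLL controller with gain at most one. Its
memory is $(R-1)M+1$ in the parallel wiring, and $N$ more in the serial wiring.
\end{lemma}

\begin{proof}
The formula is CPWA and has the stated memory. It suffices to bound the Jacobian
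on a finite horizon, at inputs near which every minimum and maximum in the formula
is affine. Call a term \emph{active} if its gate $G_{\tau,\mathbf z}$ is positive.
The other terms vanish near such an input.

At most one term of $u_t$ is active, since $a_t$ determines $k$ and the addresses
then determine $\mathbf z$. The active terms with a given start time correspond to
prefixes of one admissible sequence.

Active terms with different start times $\tau<\tau'$ depend on disjoint sets of
input coordinates. An address sample determines its index $j$, and hence its start
time. No sample serves both as an address and as data, because their ranges are
disjoint. The data are clearly disjoint in the parallel wiring. In the serial
wiring, overlapping data windows would put the address $w_\tau$ among the data
$x_{\tau'}$, which we have just excluded.

Thus the Jacobian is block diagonal after permuting rows and columns, with one
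block of at most $R$ rows for each start time. Each row is either a gradient of
$f_{z_k}$ or, up to sign, a gradient of a gate. Rows of the first kind have the
form $v_k/(2\sqrt{b+2})$ with $v_k\in\mathcal V_{z_k}$. By
Lemma~\ref{lem:witness}(b), they form a matrix of norm at most $1/2$. Each row of
the second kind has norm at most $1/(2\sqrt R)$, so these rows also form a matrix
of norm at most $1/2$. Every block therefore has norm at most one.
\end{proof}

\section{Numerical Example}

The constants above are large, but a gap already appears with memory two. Take
three inputs $(x_t,y_t,a_t)$, put $\kappa=\sqrt{2/3}$, and define two outputs by
\begin{align*}
u_t^{(1)}&=\tfrac12(|x_t|-|y_t|),\\
u_t^{(2)}&=\kappa\max\big\{\min\{x_{t-1},a_t\},\ \min\{y_{t-1},-a_t\}\big\}.
\end{align*}
In the Jacobian, the columns for $(x_t,y_t)$ meet one row
$(\pm\frac12,\pm\frac12)$ and at most one of the rows $(\kappa,0)$ and
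$(0,\kappa)$. Such a block has norm at most one. The column for $a_t$ meets at
most one row, with entry $\pm\kappa$. So the gain is at most one.

Use the eight test signals with $(x_0,y_0)\in\{(\pm1,0),(0,\pm1)\}$, $a_1=\pm1$,
and all other entries zero. Suppose a $\gamma$-certified system has error at most
$\epsilon<1/2$ in each output, with $D=0$. Its four possible states $\xi_1$ form a
quadrilateral. By \eqref{eq:cert} at time $0$, each squared side is at most
$2\gamma^2-(1-2\epsilon)^2$. By \eqref{eq:cert} at time $1$, each diagonal is at
least $2\kappa-2\epsilon$. In a Hilbert space the squared diagonals add up to at
most the squared sides, so
\[
\gamma^2\ge(\kappa-\epsilon)^2+\tfrac12(1-2\epsilon)^2 .
\]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\epsilon$ & 0 & 0.02 & 0.04 & 0.047\\ \hline
lower bound on $\gamma$ & 1.080 & 1.046 & 1.012 & 1.001\\ \hline
\end{tabular}
\end{center}
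Thus every REN with certified gain one errs by more than $0.047$ on one of these
eight signals.

\begin{thebibliography}{99}
\bibitem{FSS} J.~Ferlez, X.~Sun, and Y.~Shoukry, ``Two-level lattice neural
network architectures for control of nonlinear systems,'' arXiv:2004.09628, 2020.
\bibitem{FS} J.~Ferlez and Y.~Shoukry, ``Assured neural network architectures for
control and identification of nonlinear systems,'' arXiv:2109.10298, 2021.
\bibitem{ALG} C.~Anil, J.~Lucas, and R.~Grosse, ``Sorting out Lipschitz function
approximation,'' in \emph{Proc. ICML}, 2019.
\bibitem{RWM1} M.~Revay, R.~Wang, and I.~R. Manchester, ``A convex
parameterization of robust recurrent neural networks,'' \emph{IEEE Control Syst.
Lett.}, vol.~5, 2021.
\bibitem{RWM2} M.~Revay, R.~Wang, and I.~R. Manchester, ``Recurrent equilibrium
networks: Flexible dynamic models with guaranteed stability and robustness,''
\emph{IEEE Trans. Autom. Control}, vol.~69, 2024; arXiv:2104.05942.
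\bibitem{BWMM} N.~H. Barbara, R.~Wang, A.~Megretski, and I.~R. Manchester, ``React
to surprises: Stable-by-design neural feedback control and the Youla-REN,''
arXiv:2506.01226, 2025.
\bibitem{G} A.~Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,''
arXiv:2611.37762, 2026.
\bibitem{MFS} D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb, ``Universal
approximation by 1-Lipschitz networks: The vector-valued case,''
arXiv:2612.03560, 2026.
\bibitem{LLR} N.~Linial, E.~London, and Y.~Rabinovich, ``The geometry of graphs
and some of its algorithmic applications,'' \emph{Combinatorica}, vol.~15, 1995.
\bibitem{BGHMRS} B.~Barak, P.~Gopalan, J.~H{\aa}stad, R.~Meka, P.~Raghavendra, and
D.~Steurer, ``Making the long code shorter,'' \emph{SIAM J. Comput.}, vol.~44,
2015.
\bibitem{RS} R.~Rubinfeld and M.~Sudan, ``Robust characterizations of polynomials
with applications to program testing,'' \emph{SIAM J. Comput.}, vol.~25, 1996.
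\bibitem{EP} P.~Ellia and C.~Peskine, ``Groupes de points de $\mathbf P^2$:
caract\`ere et position uniforme,'' in \emph{Algebraic Geometry (L'Aquila, 1988)},
Lecture Notes in Math., vol.~1417, Springer, 1990.
\bibitem{Cou} A.~Couvreur, ``The dual minimum distance of arbitrary-dimensional
algebraic-geometric codes,'' \emph{J. Algebra}, vol.~350, 2012.
\bibitem{McS} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull.
Amer. Math. Soc.}, vol.~40, 1934.
\bibitem{O} S.~Ovchinnikov, ``Max-min representation of piecewise linear
functions,'' \emph{Beitr\"age Algebra Geom.}, vol.~43, 2002.
\bibitem{AP} Y.~Aubry and M.~Perret, ``A Weil theorem for singular curves,'' in
\emph{Arithmetic, Geometry and Coding Theory}, de Gruyter, 1996.
\bibitem{Ed} J.~Edmonds, ``Minimum partition of a matroid into independent
subsets,'' \emph{J. Res. Nat. Bur. Standards}, vol.~69B, 1965.
\end{thebibliography}

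\appendix

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Put $M=D+1$ and $W=T+D$. The controller defines a map
\[
(w_t,\dots,w_{t-W+1})\mapsto(u_t,\dots,u_{t-D}).
\]
This map is $1$-Lipschitz, as one sees by placing the window at the times
$0,\dots,W-1$. By Theorem~\ref{thm:static}, a norm-bounded network approximates it
within $\epsilon$ on the cube. Denote the network's output at time $t$ by
$p_t=(p_t^0,\dots,p_t^D)$.

The state consists of the last $W-1$ inputs and of accumulators
$\sigma^1,\dots,\sigma^D$, all initially zero. With $\sigma^0_t=0$, set
\[
\sigma^{k+1}_{t+1}=\sigma^k_t+p^k_t\quad(0\le k<D),\qquad
\tilde u_t=\frac{\sigma^D_t+p^D_t}M .
\]
Then $\tilde u_{t+D}=\frac1M\sum_{k=0}^Dp^k_{t+k}$ is an average of
$\epsilon$-approximations of $u_t$. Define the quadratic storage functions
\[
V_t=\sum_{j=1}^{W-1}\frac{W-j}M\|\Delta w_{t-j}\|^2,\qquad
V'_t=\sum_{k=1}^D\frac{\|\Delta\sigma^k_t\|^2}{Mk}.
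\]
A direct computation gives
\[
V_{t+1}-V_t=\frac WM\|\Delta w_t\|^2-\frac1M\sum_{j=0}^{W-1}\|\Delta w_{t-j}\|^2 .
\]
For $k\ge1$ we have $\|\sigma+p\|^2/(k+1)\le\|\sigma\|^2/k+\|p\|^2$. Hence
\[
V'_{t+1}-V'_t+\|\Delta\tilde u_t\|^2\le\frac1M\|\Delta p_t\|^2 .
\]
The network is $1$-Lipschitz, so adding these two relations gives \eqref{eq:cert}
for the storage $V+V'$, with $\gamma^2=W/M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

\begin{proof}
Call a line \emph{good} if $\alpha$ has degree at most $d$ on it. By Markov's
inequality, in more than $q/2$ of the $q+1$ directions at least $4q/5$ lines are
good. After a linear change of coordinates, rows and columns are two such
directions.

Let $P$ have degree at most $d$ in each variable and agree with $\alpha$ on $d+1$
good rows. Then $P=\alpha$ on every good column. On any other good line,
$\alpha-P$ has degree at most $2d$ and at least $4q/5>2d$ zeros. Hence $P=\alpha$
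on all good lines.

If the total degree of $P$ exceeded $d$, its top homogeneous part would vanish in
every direction that contains a good line. This is impossible, because that part
has degree at most $2d<q/2$. So $P\in\mathcal P_d$, and no good line meets
$\supp(\alpha-P)$.

A random line contains a given point with probability $1/q$, and two given points
with probability less than $1/q^2$. It therefore meets a set of $\omega q\le q/2$
points with probability at least $\omega-\omega^2/2\ge3\omega/4$. If
$\supp(\alpha-P)$ contained $q/2$ points, we would get $\mu(\alpha)\ge3/8$. So its
size is $\omega q$ with $\omega<1/2$, and $\mu(\alpha)\ge3\omega/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curve}}

\begin{proof}
Put $H=10R$. By \eqref{eq:par}, $d\ge40H\sqrt q\ge10H^2$. Call an irreducible
polynomial of degree $e\le H$ \emph{rich} for a set $Y$ if it vanishes on at least
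$ed/20$ points of $Y$. For such a polynomial, (F2) gives
\[
ed/20\le2q+eH\sqrt q\le2q+ed/40,
\]
so $e\le80q/d\le e_0$. It therefore suffices to find a polynomial that is rich for
$\supp c$ and vanishes at $z$. Suppose there is none.

Start with $Y=\supp c\setminus\{z\}$. As long as some polynomial is rich for $Y$,
delete its zeros from $Y$. The product $Q$ of the polynomials used has degree at
most $20R\le d/2$, and $Q(z)\ne0$. No polynomial is rich for the remaining set $Y$.

Identify each point with its evaluation functional on $\mathcal P_H$. We claim
that
\begin{equation}\label{eq:rank}
|Y'|\le\frac d{5H}\rk Y'\qquad\forall\,Y'\subseteq Y .
\end{equation}
Let $\mathcal L\subseteq\mathcal P_H$ consist of the polynomials that vanish on
$Y'$. If $\mathcal L=0$, then $\rk Y'\ge H^2/2$, and \eqref{eq:rank} follows from
$|Y'|\le Rd$. Otherwise, let $S$ be the greatest common divisor of $\mathcal L$,
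and let $e\ge0$ be its degree. Since $\mathcal L\subseteq S\,\mathcal P_{H-e}$,
\[
\rk Y'\ge\binom{H+2}2-\binom{H-e+2}2\ge\frac{eH}2 .
\]
No irreducible factor of $S$ is rich. So $S$ vanishes on at most
$ed/20\le\frac d{10H}\rk Y'$ points of $Y'$.

Let $\nu$ be the number of other points of $Y'$. They are common zeros of
$\mathcal L/S$, so $\nu\le H^2$ by (F1). Any $H$ distinct points are independent,
as products of linear factors show. Hence $\rk Y'\ge\min\{\nu,H\}\ge\nu/H$, and
$\nu\le H\rk Y'\le\frac d{10H}\rk Y'$. This proves \eqref{eq:rank}.

By (F3), $Y$ splits into $J=\lfloor d/(4H)\rfloor\ge d/(5H)$ independent sets
$Y_j$. Each has at most $\binom{H+2}2\le q$ points, so one of the $q+1$ lines
through $z$ avoids it. Let $\ell_j$ be an affine polynomial defining that line. By
independence, some $P_j\in\mathcal P_H$ equals $1/\ell_j$ on $Y_j$. The polynomial
\[
P=Q\prod_{j=1}^J(1-\ell_jP_j)
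\]
has degree at most $d/2+J(H+1)\le d$. It vanishes on $\supp c\setminus\{z\}$ but
not at $z$. Therefore $\sum_yc(y)P(y)\ne0$, which contradicts $c\in\C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Use \eqref{eq:ctrl} with the parallel wiring. Its memory is $(R-1)M+1\le T$. Draw
$c$ uniformly from $\C$. Independently, draw $(z_1,\dots,z_R)$ uniformly among the
admissible sequences. Set $x_0=\theta X(c)$ and $a_{t_k}=\beta_{k,z_k}$, and set
all other entries to zero. By \eqref{eq:bit}, $u_{t_k}$ is the bit of $c$ at
$z_k$. At all other times $a_t=0$, so $u_t=0$.

To bring the addresses into $[-1,1]$, put $n'=36R^3q^4$. Replace the address input
by $n'$ inputs, and let $a_t$ be their sum divided by $\sqrt{n'}$. This linear map
has norm one, so the gain is still at most one. In the test signal, give each new
input the value $a_t/\sqrt{n'}\in[0,1]$. The total number of inputs is
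$N+n'=R^{O(1)}$.

Now run a $\gamma$-certified system on signals of this form, for all address
sequences, admissible or not. Put
\[
g_k(c)=\xi_{t_k+M},\qquad o_k(c)=\tilde u_{t_k+D}.
\]
Both are determined before the address $z_{k+1}$ is read. Two signals with the
same addresses differ only in their data. Summing \eqref{eq:cert} over the steps
of each round therefore gives \eqref{eq:step}, with $\Gamma=\gamma\theta$.

By \eqref{eq:adm}, conditioning on admissibility at most doubles the expectation
of a nonnegative quantity. So Lemma~\ref{lem:budget} and \eqref{eq:theta} give,
for our test signal,
\[
\sum_{k=1}^R\E\big[\widehat{o_k}(\one_{z_k})^2\big]
\le144s^2q\gamma^2\theta^2=O(\gamma^2s^5).
\]
For fixed addresses, Parseval's identity gives
\[
\E_c\,|o_k(c)-\chi_{\one_{z_k}}(c)|^2\ge\big(1-\widehat{o_k}(\one_{z_k})\big)^2 .
\]
By the triangle inequality in $L^2$, the left side of \eqref{eq:main} is at least
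$1-O(\gamma s^{5/2}/\sqrt R)$. Finally, $s=O(\log R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:siso}}

\begin{proof}
Use the serial wiring with $D=0$. By \eqref{eq:par}, its memory is
$N+R=O(R^4\log^5R)$. So we can choose $R$ of order $T^{1/4}/\log^{5/4}T$ with
$N+R\le T$. Present $\theta X(c)$ at the times $0,\dots,N-1$, and present
$\beta_{k,z_k}$ at the time $t_k=N+k-1$. All entries are at most
$6R^{3/2}q^2\le T^2$ in absolute value when $T$ is large.

The preceding proof now applies, with the first round covering the times
$0,\dots,N$. It bounds the error below by $1-O(\gamma\log^{5/2}R/\sqrt R)$, which
is at least $1-O(\gamma T^{-1/8}\log^4T)$.
\end{proof}

\end{document}
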